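# Global Pareto Optimality of Multi-Inverter Dynamic Voltage Support Under Uniform R/X or Bounded Phase Angles

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies dynamic voltage support (DVS) by many current- and power-limited inverters in a meshed network, using the full steady-state ac model. Deciding whether prescribed bus voltages can be reached is shown to be NP-hard. We then analyze a local rule, under which each inverter maximizes the component of its current along one fixed phasor direction. Suppose that the lines share one R/X ratio, the sources are in phase, and there are no shunt loads. For any topology, ratings and sag depth, the rule has an equilibrium, and every equilibrium is globally Pareto optimal: no coordination can raise one bus voltage without lowering another. Optimality persists with resistive and mildly inductive loads if the bus phases stay in an explicit range. Among memoryless local rules, this is essentially the only one that is optimal for every resistive fault at a single bus. For arbitrary R/X ratios and impedance loads behind one point of common coupling, a second rule using one broadcast angle is Pareto optimal at every equilibrium that satisfies a phase condition on each line. Under additional network conditions, a local controller is proved to converge, with a voltage guarantee at every bus.

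## I. Introduction

A voltage sag is seen at once by all the inverter-based resources (IBRs) in a plant, a feeder or a region. Each must choose its fault current within a few cycles, and that choice changes the voltage of all the others. Grid codes therefore prescribe local rules. It is important to know which rule is best, and how much is lost by not coordinating.

For one inverter, the answer is known. Following work on current-limited voltage maximization such as [2], Guo, Pal and Jabr [1] found the global optimum on a Thévenin grid under current, active power and synchronization limits. It has three stages, S1–S3. They later showed how to find it without a grid model [3].

Less is known for several inverters. In [4], ride-through settings are coordinated by applying an interior-point method to a nonconvex program. In [5], the output region of one current-limited converter is shown to be convex, and Nash equilibria are shown to exist in networks. The Nash property concerns only unilateral deviations. Local controls have been reverse engineered as optimization algorithms in linearized [6] and decoupled [7] models, and a class of local reactive power controls is known to miss attainable voltage targets [8]. Conic relaxations [9] can certify global optimality, but their classical exactness conditions mainly cover radial networks [10].

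To our knowledge, the following questions have remained open:

- Can a local rule be globally optimal in a meshed ac network with both current and active power limits, even in a deep sag?
- If so, how much freedom is there in choosing the rule?
- What remains true when the R/X ratios differ?

The contributions, all within the steady-state phasor model, are as follows.

- Firstly, reaching prescribed bus voltages is NP-hard, even with one source, no loads and $r=x$ on all lines (Theorem 1).
- Secondly, and mainly, an *alignment rule* is introduced, which needs only local data, the R/X ratio and the source phase. On unloaded networks with uniform R/X and in-phase sources, it has equilibria and all of them are globally Pareto optimal. A class of loads is admitted under a phase condition (Theorem 2). The rule is essentially the only memoryless local rule that is optimal for all single-bus resistive faults (Theorem 3).
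- Thirdly, a *mirror rule* removes the R/X assumption. With one point of common coupling (PCC) and one broadcast angle, its equilibria are Pareto optimal whenever a line phase condition holds (Theorem 4).
- Lastly, under explicit conditions that tolerate angle errors, a local implementation of the alignment rule converges and keeps every bus within a stated factor of its own maximum voltage (Theorem 5).

Several ingredients are borrowed. Setting the fault current by the impedance angle appears in [1], [2], and freezing the phase reference during faults is studied in [11]. The network identities below are versions of the ground-state representation [12]. The mirror rule is analogous to phase conjugation in acoustic focusing [13], and Theorem 2 to the first welfare theorem of economics.

Section II gives the model and Section III revisits existing strategies. Section IV states the optimality results. Sections V–VII cover implementation, examples and robustness. All proofs are in the appendices.

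## II. Problem Statement

### A. System Configuration

The network has buses $\mathcal N=\{1,\dots,n\}$ and additional source buses with fixed voltage phasors. A bolted fault is a source of zero voltage. The lines among the buses of $\mathcal N$ form a connected graph; otherwise each component is treated separately. Each bus of a nonempty set $\mathcal G\subseteq\mathcal N$ hosts one inverter.

All quantities are positive-sequence phasors in per unit, and $^*$ denotes conjugation. Bus $k$ has voltage $V_k=|V_k|e^{j\theta_k}$, injected current $I_k$, and power $P_k+jQ_k=V_kI_k^*$.

### B. Inverter Modeling

Inverter $k$ has a current limit $\overline I_k>0$ and available power $\overline P_k>0$. Its filter and transformer have series resistance $R_k\ge0$; the model in [1] has $R_k=0$. At terminal voltage $V$, its admissible currents form the convex set

$$K_k(V)=\{I:\ |I|\le\overline I_k,\ \ p_k:=\operatorname{Re}(VI^*)+R_k|I|^2\le\overline P_k\}.\tag{1}$$

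For $k\notin\mathcal G$ we put $I_k=\overline I_k=0$. No lower power limit is imposed, which only enlarges the set of competing operating points. As in [1], there is no upper voltage limit.

### C. Grid Modeling

Line $\{k,l\}$ has admittance $y_{kl}=y_{lk}=|y_{kl}|e^{-j\phi_{kl}}$. Bus $k$ has a shunt admittance $y_k$ that models loads and faults. Thus

$$I_k=y_kV_k+\sum_l y_{kl}(V_k-V_l),\qquad k\in\mathcal N.\tag{2}$$

Write this as $YV=I+J$, where $J_k$ is the sum of $y_{kl}V_l$ over the sources $l$. We assume that $J\neq0$ and that $Y$ is invertible, so that

$$V=E+ZI,\qquad Z=Y^{-1},\quad E=ZJ.\tag{3}$$

The following assumptions are used only where stated.

- **A1** All lines have the same angle $\phi\in(0^\circ,90^\circ)$. All source voltages are real and nonnegative. Each $\eta_k:=e^{j\phi}y_k$ has nonnegative real and imaginary parts.
- **A2** In addition, each $\eta_k$ is real.

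A1 admits fault resistances and RL loads whose X/R ratio does not exceed that of the lines. A2 holds when there are no shunts. The system of [1] satisfies both.

### D. Philosophy of Voltage Support

An operating point $V$ is *feasible* if its currents (2) satisfy the limits of Section II-B. The power limits make the feasible set nonconvex in general. A feasible $V$ is *Pareto optimal* if no other feasible $V'$ has $|V_k'|\ge|V_k|$ at all buses. This holds whenever $V$ is the unique feasible maximizer of

$$F_w(V')=\sum_{k\in\mathcal N}w_k|V_k'|^2\tag{4}$$

for some weights $w_k\ge0$.

An *equilibrium* of a control rule is a feasible point at which every inverter obeys the rule. The synchronization constraint of [1] expresses that such a point exists.

## III. Revisiting Existing Strategies

### A. Independent Use of the Single-Inverter Optimum

Let $m$ identical inverters share a PCC behind a source $V_g$ and an impedance $r+jx=ze^{j\phi}$. Suppose each applies the S3 currents of [1] as if it were alone. In the local dq frame, these satisfy $rI_{\rm q}+xI_{\rm d}=-V_g\sin\phi$. An operating point exists only if the total current satisfies $|rI_{\rm q}+xI_{\rm d}|\le V_g$. Synchronism is therefore lost when $m\sin\phi>1$. Two inverters suffice if $\phi>30^\circ$.

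### B. Centralized Optimization

*Theorem 1:* Given a network and thresholds $\underline V_k$, it is NP-hard to decide whether some feasible point has $|V_k|\ge\underline V_k$ for all $k$. This holds even with one source, no shunts, all $R_k=0$, and $r=x$ on every line.

General ac power flow feasibility is known to be NP-hard [14]. Theorem 1 shows that the limits (1) and lower voltage bounds already suffice, on networks satisfying A1–A2. The next section shows that a local rule nevertheless lands on the Pareto frontier of every such network.

## IV. Optimal Dynamic Voltage Support

### A. Geometry

Both proposed rules have the form

$$I_k\in\arg\max\{\operatorname{Re}(d_kI):\ I\in K_k(V_k)\},\tag{5}$$

where the inverter treats its measured voltage as given. By convexity, an admissible $I_k$ satisfies (5) if and only if

$$d_k^*=\mu_kI_k+\lambda_kV_k,\qquad \mu_k=\alpha_k+2\lambda_kR_k,\tag{6}$$

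for some $\alpha_k,\lambda_k\ge0$. These are the multipliers of the current and power limits, and each vanishes if its limit is slack. Define $W_k=\alpha_k\overline I_k^2+2\lambda_k\overline P_k$. At buses without inverters, set $\alpha_k=\lambda_k=\mu_k=W_k=0$.

The **alignment rule** is (5) with $d_k=e^{j\phi}$. Each inverter pushes its current as far as possible along $e^{-j\phi}$, the phase of the short-circuit currents $J_k$ under A1.

For $R_k=0$, the set $K_k(V_k)$ is a disk cut by a half-plane. When $-\phi\le\theta_k\le0$, there are three cases, which are the stages of [1].

- S1 ($\lambda_k=0$): the current is $\overline I_ke^{-j\phi}$.
- S2 ($\lambda_k>0$, $\alpha_k>0$): both limits bind, at the corner with $Q_k\ge0$.
- S3 ($\alpha_k=0$): the voltage phase is $-\phi$. The whole chord $P_k=\overline P_k$ solves (5), and the network selects a point on it.

### B. Optimality Analysis

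*Theorem 2:* Under A1, the alignment rule has an equilibrium. Let $V$ be any equilibrium.

1) If A2 holds, then $-\phi\le\theta_k\le0$ and $|V_k|\ge E_k>0$ at every bus.

2) Suppose that A2 holds, or that

$$\text{C1:}\qquad V_k\ne0\ \text{ and }\ -\phi<\theta_k<90^\circ\quad\text{for all }k\in\mathcal N.$$

Then $V$ is Pareto optimal. More precisely, either $V$ uniquely maximizes every $|V_k|$ simultaneously, or it is the unique global maximizer of $F_w$ for the nonzero weight vector

$$w_k=\operatorname{Im}\eta_k-\lambda_k\operatorname{Im}I_k\ \ge0.\tag{7}$$

In the latter case, every feasible $V'$ satisfies

$$F_w(V)-F_w(V')\ge\sum_{\text{lines }\{k,l\}}|y_{kl}|\,|\operatorname{Im}(V_kV_l)|\,|\zeta_k-\zeta_l|^2,\tag{8}$$

where $\zeta_k=V_k'/V_k$ on $\mathcal N$ and $\zeta_k=1$ at the sources.

3) Suppose that A2 holds and all $R_k=0$. Let $V'$ be feasible, with $|V_l'|\le(1+\tan\phi)E_l$ at each inverter $l$ whose equilibrium current is below its limit. Then $|V_k|\ge|V_k'|/\sqrt2$ at every bus.

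Theorem 2 can be read as follows.

- Under A1–A2, nothing is assumed about the topology, the grid strength, the sag depth or the mixture of stages. In part 2, the competitor $V'$ may have arbitrary phase angles.
- The weights are determined by the equilibrium and are not chosen by the operator. Under A2, they fall on the inverters that are short of active power.
- Part 3 limits how far any bus is sacrificed. If all inverters are at their current limits, every bus receives at least $1/\sqrt2$ of the voltage it could get with the whole fleet devoted to it.
- The equilibria in part 2 have $-\phi\le\theta_k\le0$, and hence $p_k>0$. They therefore also respect the lower power limit of [1].

### C. Uniqueness of the Rule

Fix $\phi$ and the parameters of one inverter. A memoryless *local rule* is any set of pairs $(V,I)$ with $I\in K(V)$. A *test network* has one bus, a source $V_g>0$, a line of angle $\phi$, and a shunt conductance $G\ge0$. Let $\Omega$ be the set of pairs that are feasible on some test network. Call a rule *optimal* if, on every test network, it has an equilibrium and all its equilibria maximize $|V|$.

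*Theorem 3:* A local rule is optimal if and only if it agrees with the alignment rule on $\Omega$. The set $\Omega$ contains every pair with $V\ne0$, $-\phi<\arg V<0$ and $I\in K(V)$. No optimal rule is invariant under common rotations of $V$ and $I$.

The last statement excludes every rule that sets $(I_{\rm d},I_{\rm q})$ from $|V|$ alone, including all droop curves. Optimality for one inverter thus dictates the rule, and Theorem 2 shows that the same rule remains optimal in networks.

### D. Arbitrary R/X Ratios

We now drop A1 and A2. The **mirror rule** is (5) with $d_k=e^{j\chi}V_k$, where the angle $\chi$ is common to all inverters. The preferred current phase is $-\chi-\theta_k$, so it turns in the direction opposite to the voltage.

*Theorem 4:* In any network, let $V$ be an equilibrium of the mirror rule with all $V_k\ne0$ and

$$\text{C2:}\qquad \cos(\theta_k+\theta_l+\chi-\phi_{kl})>0\quad\text{for every line with }k,l\in\mathcal N.$$

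Put $q_k=e^{j\chi}J_kV_k$, and suppose that $|\arg q_k|\le\delta<90^\circ$ whenever $J_k\ne0$. Define

$$w_k=(W_k+\operatorname{Re}q_k)/|V_k|^2.\tag{9}$$

These weights are nonnegative, and positive at every inverter. Moreover:

1) $F_w(V)\ge\cos^2\!\delta\;F_w(V')$ for every feasible $V'$.

2) If $\delta=0$, then $V$ is the unique global maximizer of $F_w$, and hence Pareto optimal.

3) If $\delta=0$ and all $\lambda_k=0$, then $V$ also globally maximizes $\sum_k(\overline I_k+|J_k|)\,|V_k'|$.

Some comments on Theorem 4 follow.

- Suppose that a plant or feeder meets the grid only at bus 1, through an impedance of angle $\phi_g$ from a source of phase zero. Broadcasting $\chi=\phi_g-\theta_1$ gives $\delta=0$. No model of the internal lines, loads or faults is needed.
- C2 mainly limits the spread of the bus phases. If all phases were equal and in $[-\phi_g,0]$, with $\phi_g<90^\circ$, it would hold for every line with $r>0$ and $x\ge0$.
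- Equilibria exist for every fixed $\chi$. They also exist for the broadcast version, written as $d_k=(J_1V_1)^*V_k$ (Lemma 1). However, $V_k\ne0$ and C2 are hypotheses that must be checked.

## V. Implementation

The alignment rule needs the source phase. Under A1–A2, this equals the phase of the local voltage when all inverter currents are zero. It can therefore be latched during the initial zero-current cycles that [1] uses to measure $V_g$. With loads, it must be supplied separately or approximated.

Stages S1 and S2 can be implemented with one projected integrator per inverter:

$$I_k(t)=\overline I_ke^{-j(\phi+\beta_k(t))},\qquad \beta_k(t+1)=\Big[\beta_k(t)+\kappa_k\big(p_k(t)-\overline P_k\big)\Big]_{[0,\overline\beta]}.\tag{10}$$

Here $\beta_k$ is in radians and the brackets denote projection. The inverter retards its current while it draws more than its available power. The current limit holds at every step, and the dc link must cover any transient power deficit.

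Stage S3 additionally requires reducing the current to hold $\theta_k=-\phi$. The dynamics of that loop are not analyzed here.

## VI. Worked Examples

### A. One Inverter

The test system of [1] has $z=0.1$, $r/x=2$ and $\overline I=1.5$. Its three cases have $(V_g,\overline P)=(0.4,0.9656)$, $(0.4,0.3816)$ and $(0.08,0.0924)$. The alignment equilibria are in S1, S2 and S3, with $|V|=0.550$, $0.516$ and $0.156$. These agree with the optima reported there.

### B. A Meshed Network With All Three Stages

Take a source of $0.2$ pu and three buses, with no shunts and $R_k=0$. Join all six pairs by lines of impedance $e^{j45^\circ}$ pu. Substitution in (2) and (6) verifies the following equilibrium.

| Bus | $\overline I_k$ | $\sqrt2\,\overline P_k$ | $V_k$ | $e^{j\phi}I_k$ | Stage | $w_k$ |
|---|---|---|---|---|---|---|
| 1 | 1.0 | 0.30 | $0.5-j0.5$ | $0.3-j0.8$ | S3 | $11/10$ |
| 2 | 0.3 | 0.30 | $0.5-j0.3$ | $0.3$ | S1 | $0$ |
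| 3 | 0.5 | 0.23 | $0.5-j0.4$ | $0.3-j0.4$ | S2 | $28/39$ |

The voltages rise from $0.2$ to $0.707$, $0.583$ and $0.640$ pu. By Theorem 2, every other feasible point has a lower voltage at bus 1 or at bus 3.

## VII. Robustness Analysis

Mixed R/X ratios, loads and errors in the common phase reference all perturb the angles of $Z$ and $E$. Let the controller use $\phi\in(0^\circ,90^\circ)$. In place of A1, assume that $E_k\neq0$ and

$$|\arg E_k|\le\epsilon,\qquad|\arg Z_{kl}-\phi|\le\epsilon\qquad(k\in\mathcal N,\ l\in\mathcal G),$$

where zero entries of $Z$ are allowed. Let $0\le\epsilon<\phi$, $0\le\overline\beta\le90^\circ$ and $\phi+\epsilon+\overline\beta<180^\circ$. Define

$$T_k=\sum_l|Z_{kl}|\overline I_l,\qquad U_k=|E_k|+T_k,$$

$$\sigma=\min\{\sin(\phi-\epsilon),\ \sin(\phi+\epsilon+\overline\beta)\},\qquad \nu=\max\{0,\ \sin(\overline\beta+\epsilon-\phi)\}.$$

By (3), no feasible point has $|V_k|>U_k$.

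*Theorem 5:* In this setting, suppose that every inverter satisfies $0<\kappa_k\le1/(\overline I_kU_k)$ and

$$\text{C3:}\qquad \overline P_k/\overline I_k\ge|E_k|\cos(\phi-\epsilon+\overline\beta)+\sum_l\operatorname{Re}(Z_{kl})\overline I_l+R_k\overline I_k,$$

$$\text{C4:}\qquad \sigma|E_k|>2\nu T_k+2R_k\overline I_k.$$

Then the iteration (3), (10) converges geometrically, from all initial angles in $[0,\overline\beta]$, to the same equilibrium of the alignment rule. At every step and every bus,

$$|V_k(t)|\ge U_k\cos(\epsilon+\overline\beta/2).\tag{11}$$

For example, let $\phi=80^\circ$, $\epsilon=5^\circ$, $R_k=0$ and $T_k\le|E_k|/2$. Then $\overline\beta=23^\circ$ satisfies C3 and C4, however little power is available. Every bus receives more than 95% of its own maximum voltage.

## VIII. Conclusion

This paper has carried globally optimal DVS from one inverter to meshed networks. There are two main findings.

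1) With uniform R/X, in-phase sources and no loads, every equilibrium of the alignment rule is Pareto optimal, although reaching prescribed voltages on such networks is NP-hard.

2) With arbitrary impedances behind one PCC, one broadcast angle suffices for Pareto optimality at equilibria with nonzero voltages that satisfy C2.

Convergence has been proved only under the conditions of Theorem 5, and uniqueness of the equilibrium is not claimed for general networks. Convergence in stage S3 and the effect of electromagnetic transients remain open.

## Appendix A: Proof of Theorem 1

It is NP-hard to distinguish 3-colorable graphs from graphs that are not 4-colorable [15]. Let $H$ be an instance with $N$ vertices. We may assume that it is connected, and we orient its edges arbitrarily. Let $\tau=\xi/N$, where $\xi>0$ is a sufficiently small rational absolute constant. All constants in $O(\cdot)$ are absolute.

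**Construction.** A line of *weight* $b$ has admittance $(1-j)b$. Put $v_k=I_k/(1-j)$. There is one source, of voltage $\tau$.

- For each vertex $i$, bus $(i,0)$ is joined to the source with weight 1. Its inverter has $|v|\le1$ and $\overline P=2$.
- For $t=1,\dots,4$, bus $(i,t)$ is joined to $(i,t-1)$ with weight $\tau^t$. Its inverter has $|v|\le10\tau^t$ and $\overline P=\tau^{t+1}$.
- For each edge from $i$ to $l$, a bus without an inverter is joined to $(i,4)$ with weight $\tau^5$ and to $(l,0)$ with weight $4\tau^5$.

The thresholds are $3.996$ at the buses $(i,4)$, $1.3$ at the edge buses, and zero elsewhere. With the current limits given by their squares, all data are rational and of polynomial size.

Let $m=\max_k|V_k|$ and $X_{i,t}=V_{i,t}/(1-j)^t$. Since $(1-j)^4=-4$, the voltage of an edge bus is

$$(V_{i,4}+4V_{l,0})/5=0.8\,(X_{l,0}-X_{i,4}).$$

At the other buses, (2) gives

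$$v_{i,0}=V_{i,0}+O(\xi(1+m)),\qquad v_{i,t}/\tau^t=V_{i,t}-V_{i,t-1}+O(\xi m).\tag{12}$$

At a feasible point, the current limits give $m\le41+O(\xi(1+m))$, so $m\le42$. Whenever $m\le42$, substituting (12) in $P=\operatorname{Re}((1+j)Vv^*)$ gives

$$P_{i,t}/\tau^t=2^{t-1}\big(|X_{i,t}|^2-|X_{i,t-1}|^2+|X_{i,t}-X_{i,t-1}|^2\big)+O(\xi).\tag{13}$$

**A 3-coloring gives a solution.** Represent the color of $i$ by a cube root of unity $\omega_i$. Set $X_{i,t}=\rho^{t+1}\omega_i$ with $\rho=0.9999$, and give the edge buses the voltages above. For small $\xi$, the current limits hold by (12). The bracket in (13) equals $2\rho^{2t+1}(\rho-1)<0$, and $P_{i,0}\le\sqrt2$, so the power limits hold. Finally, $|V_{i,4}|=4\rho^5>3.996$, and each edge bus has magnitude at least $0.8\sqrt3\rho^5>1.3$.

**A solution gives a 4-coloring.** We have $|X_{i,0}|\le1+O(\xi)\le1.01$ and $|X_{i,4}|\ge0.999$. The power limits bound each bracket in (13) above by $O(\xi)$. Summing the brackets gives

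$$\sum_{t=1}^4|X_{i,t}-X_{i,t-1}|^2\le1-0.999^2+O(\xi)\le0.0025.$$

By the Cauchy–Schwarz inequality, $|X_{i,4}-X_{i,0}|\le0.1$. On every edge, therefore, $|X_{l,0}-X_{i,0}|\ge1.3/0.8-0.1>1.5$. Two points in one closed quadrant of the disk of radius $1.01$ are less than $1.5$ apart. Coloring $i$ by a quadrant containing $X_{i,0}$ is thus a proper 4-coloring. ∎

## Appendix B: Proof of Theorem 2

### A. Preliminaries

Lemmas 1–3 do not use A1.

*Lemma 1:* If each $d_k$ is a continuous function of $V$, then (5) has an equilibrium.

*Proof:* The sets $K_k(V_k)$ are nonempty, convex, compact and uniformly bounded, and the correspondence $K_k$ has a closed graph. If $I\in K_k(V_k)$ and $0\le t<1$, then $tI$ satisfies both limits strictly. Hence $K_k$ is also lower semicontinuous. By Berge's maximum theorem [16], the solution set of (5) is upper semicontinuous in $V$, with nonempty compact convex values. Composing with (3) gives such a correspondence from the product of the disks $|I_k|\le\overline I_k$ to itself. By Kakutani's theorem [16], it has a fixed point. ∎

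Let $V$ be an equilibrium of (5) with all $V_k\ne0$. Let $V'$ be feasible, with currents $I'$. With $\zeta$ as in Theorem 2, define

$$D_k=\zeta_k^*(I_k'-\zeta_kI_k).$$

*Lemma 2:* For every $k\in\mathcal N$,

$$2\operatorname{Re}(d_kD_k)\le W_k(1-|\zeta_k|^2).\tag{14}$$

*Proof:* Both sides vanish if $k\notin\mathcal G$. Otherwise, drop the index. By (6) and complementary slackness,

$$dI=\mu|I|^2+\lambda(P-jQ),\qquad 2\operatorname{Re}(dI)=\mu|I|^2+W.\tag{15}$$

Since $V'=\zeta V$,

$$\begin{aligned}2\operatorname{Re}(d\zeta^*I')&=2\mu\operatorname{Re}\big((\zeta I)^*I'\big)+2\lambda P'\\&\le\mu|\zeta|^2|I|^2+\alpha|I'|^2+2\lambda(P'+R|I'|^2)\\&\le\mu|\zeta|^2|I|^2+W.\end{aligned}$$

Subtracting $|\zeta|^2$ times the second identity in (15) gives (14). ∎

*Lemma 3:* For every $k\in\mathcal N$,

$$D_k=\sum_ly_{kl}V_l\,\zeta_k^*(\zeta_k-\zeta_l).\tag{16}$$

*Proof:* Subtract $\zeta_k$ times (2) for $V$ from (2) for $V'$. The shunt terms and all other terms in $V_k$ cancel. Multiply by $\zeta_k^*$. ∎

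Now assume A1. Then $e^{j\phi}Y=L+j\operatorname{diag}(\operatorname{Im}\eta_k)$. The real matrix $L$ is symmetric, positive definite and irreducible, with nonpositive off-diagonal entries. Hence $M=L^{-1}$ has positive entries. The vector $\tilde J=e^{j\phi}J$ is real, nonnegative and nonzero.

*Lemma 4:* If a real vector $x$ has $(Lx)_k\ge0$ wherever $x_k<0$, then $x\ge0$.

*Proof:* Split $x=x_+-x_-$ into its positive and negative parts. Then $0\le x_-^TLx\le-x_-^TLx_-$, so $x_-=0$. ∎

An equilibrium of the alignment rule exists by Lemma 1. For any such equilibrium, write

$$V_k=a_k-jh_k,\qquad u_k=e^{j\phi}I_k=s_k-jf_k,\qquad g_k=\operatorname{Im}(e^{j\phi}V_k).$$

Since $0\in K_k(V_k)$, we have $s\ge0$. At an inverter, (6) becomes $1=\mu_ku_k+\lambda_ke^{j\phi}V_k$. Its imaginary part is

$$\mu_kf_k=\lambda_kg_k.\tag{17}$$

If $g_k\ne0$, then $\mu_k>0$, because $\mu_k$ and $\lambda_k$ cannot both vanish. Thus $f_kg_k\ge0$ at every bus. The imaginary part of (2), multiplied by $e^{j\phi}$, gives

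$$(Lh)_k=f_k+a_k\operatorname{Im}\eta_k.\tag{18}$$

### B. Proof of Part 1)

Under A2, $LV=\tilde J+u$. Hence $E=M\tilde J>0$ and $a=E+Ms\ge E$. Also,

$$Lg=(\tilde J+s)\sin\phi-f\cos\phi.$$

Where $g_k<0$, we have $f_k\le0$, so $(Lg)_k\ge0$. Lemma 4 gives $g\ge0$.

Where $g_k>0$, we already know that $f_k\ge0$. Where $g_k=0$, the signs of the entries of $L$ give $(Lg)_k\le0$, which again forces $f_k\ge0$. Thus $f\ge0$ and $h=Mf\ge0$. The inequalities $a\ge E$, $h\ge0$ and $g\ge0$ prove the claim. ∎

### C. Proof of Part 2)

Under either hypothesis, $a>0$ and $f\ge0$. For A2 this was just shown, and for C1 it follows from $g>0$. By (18) and the positivity of $M$, either $h=0$ or all $h_k>0$.

*i) $h=0$.* By (18), $f=0$ and A2 holds. Since $g>0$, (17) gives $\lambda_k=0$, so $u_k=\overline I_k$. Every feasible point then satisfies

$$|V_k'|=\Big|E_k+\sum_lM_{kl}e^{j\phi}I_l'\Big|\le E_k+\sum_lM_{kl}\overline I_l=|V_k|.$$

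Equality at any bus forces $I'=I$.

*ii) $h>0$.* At a source $l$, put $h_l=0$ and $a_l=V_l$. Insert

$$2\zeta_k^*(\zeta_k-\zeta_l)=|\zeta_k-\zeta_l|^2+|\zeta_k|^2-|\zeta_l|^2-2j\operatorname{Im}(\zeta_k^*\zeta_l)$$

in (16) to obtain

$$2h_k\operatorname{Re}(e^{j\phi}D_k)=\sum_l|y_{kl}|\Big[h_ka_l\big(|\zeta_k-\zeta_l|^2+|\zeta_k|^2-|\zeta_l|^2\big)-2h_kh_l\operatorname{Im}(\zeta_k^*\zeta_l)\Big].$$

Sum over $k\in\mathcal N$. The last term is antisymmetric in $k,l$ and vanishes on lines to a source. It therefore cancels line by line, which is why cycles cause no difficulty. Lemma 2 now gives

$$\Sigma+\sum_k(c_k+h_kW_k)(|\zeta_k|^2-1)\le0,\tag{19}$$

where

$$\Sigma=\sum_{\{k,l\}}|y_{kl}|(h_ka_l+h_la_k)|\zeta_k-\zeta_l|^2,\qquad c_k=\sum_l|y_{kl}|(h_ka_l-h_la_k).$$

To identify the coefficients, multiply (2) by $e^{j\phi}V_k^*$ and take imaginary parts:

$$c_k=|V_k|^2\operatorname{Im}\eta_k+a_kf_k-h_ks_k.$$

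By (15), $f_k=\lambda_kQ_k$ and $W_k=s_k+\lambda_kP_k$. Moreover,

$$a_kQ_k+h_kP_k=\operatorname{Im}(V_k^*V_kI_k^*)=-|V_k|^2\operatorname{Im}I_k.$$

It follows that $c_k+h_kW_k=w_k|V_k|^2$, with $w_k$ as in (7). These weights are nonnegative because $-\operatorname{Im}I_k=s_k\sin\phi+f_k\cos\phi\ge0$. Since $h_ka_l+h_la_k=|\operatorname{Im}(V_kV_l)|$, inequality (19) is (8).

The coefficients of $\Sigma$ are positive on all lines within $\mathcal N$ and on all lines to a nonzero source. By connectivity, $\Sigma=0$ only if $V'=V$. Hence $V$ is the unique maximizer. Finally, all sufficiently small inverter currents are feasible. Some feasible point therefore has $\Sigma>0$, and so $w\ne0$. ∎

### D. Proof of Part 3)

Let $m_k=|V_k'|$ and $x=a+h-m$. The triangle inequality applied to each row of $LV'=\tilde J+e^{j\phi}I'$ gives $Lm\le\tilde J+\overline I$.

If $|I_k|=\overline I_k$, which includes the buses without inverters, then $s_k+f_k\ge\overline I_k$. Hence $(Lx)_k\ge0$. Otherwise $\mu_k=0$, so $g_k=0$ and

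$$a_k+h_k=(1+\tan\phi)a_k\ge(1+\tan\phi)E_k\ge m_k.$$

Lemma 4 gives $x\ge0$. Thus $|V_k'|\le a_k+h_k\le\sqrt2\,|V_k|$. ∎

## Appendix C: Proofs of Theorem 3 and Theorem 4

### A. Proof of Theorem 3

On a test network with line impedance $ze^{j\phi}$, (2) reads

$$(1+zGe^{j\phi})V=V_g+zu.\tag{20}$$

An alignment equilibrium exists, and it has $V\ne0$ because $\operatorname{Re}u\ge0$. Lemmas 2 and 3 give

$$(V_g/z+W)(|\zeta|^2-1)+(V_g/z)|\zeta-1|^2\le0.$$

Hence $|\zeta|<1$ unless $\zeta=1$. The equilibrium is therefore the unique maximizer of $|V|$. A rule is thus optimal exactly when it contains this point, and no other feasible point, of each test network. Taking the union over all test networks proves the equivalence.

Next let $V\neq0$, $-\phi<\arg V<0$ and $I\in K(V)$. Then $a$, $h$, $g$ and $\operatorname{Re}(e^{j\phi}V)$ are positive. For small $z>0$, the numbers

$$G=\frac{h-zf}{zg},\qquad V_g=a+zG\operatorname{Re}(e^{j\phi}V)-zs$$

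are positive and satisfy (20). So $(V,I)\in\Omega$.

Finally, let $V\to0$ along two different rays in this sector. By the upper semicontinuity shown in Lemma 1, the alignment currents on both rays tend to the unique, nonzero maximizer over the disk $K(0)$. Under a rotation-invariant rule, the two limits would differ by a nontrivial rotation. ∎

### B. Proof of Theorem 4

At an inverter, $d_k\neq0$, so $\alpha_k$ and $\lambda_k$ do not both vanish and $W_k>0$. Multiply (16) by $e^{j\chi}V_k$ and sum over $\mathcal N$. Since $y_{kl}V_kV_l$ is symmetric in $k,l$,

$$\sum_kd_kD_k=\sum_{\{k,l\}\subseteq\mathcal N}e^{j\chi}y_{kl}V_kV_l\,|\zeta_k-\zeta_l|^2+\sum_kq_k(|\zeta_k|^2-\zeta_k^*).$$

Let $\Sigma'$ be twice the real part of the first sum on the right. By C2, $\Sigma'\ge0$, with equality only if $\zeta$ is constant on $\mathcal N$. Lemma 2 gives

$$\Sigma'+\sum_kW_k(|\zeta_k|^2-1)+2\operatorname{Re}\sum_kq_k(|\zeta_k|^2-\zeta_k^*)\le0.\tag{21}$$

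*Proof of Part 1):* We have $2|q_k||\zeta_k|\le(|\zeta_k|^2+\sec^2\delta)\operatorname{Re}q_k$. Substituting in (21) gives

$$F_w(V')=\sum_k(W_k+\operatorname{Re}q_k)|\zeta_k|^2\le\sum_k(W_k+\sec^2\!\delta\,\operatorname{Re}q_k)\le\sec^2\!\delta\;F_w(V).$$

*Proof of Part 2):* Now $q_k=|J_kV_k|$, and (21) becomes

$$F_w(V)-F_w(V')\ge\Sigma'+\sum_kq_k|\zeta_k-1|^2.$$

Since $J\ne0$, the right side vanishes only if $V'=V$.

*Proof of Part 3):* With $\lambda_k=0$, (6) gives $\alpha_k\overline I_k=|V_k|$ at each inverter. Hence $W_k+q_k=(\overline I_k+|J_k|)|V_k|$. Apply $|\zeta_k|^2-1\ge2(|\zeta_k|-1)$ to the inequality $\sum_k(W_k+q_k)(|\zeta_k|^2-1)\le0$ from part 2. ∎

## Appendix D: Proof of Theorem 5

Along (10), the power of inverter $k$ is given by

$$\frac{p_k}{\overline I_k}=|E_k|\cos(\arg E_k+\phi+\beta_k)+\sum_{l\in\mathcal G}|Z_{kl}|\overline I_l\cos(\arg Z_{kl}+\beta_k-\beta_l)+R_k\overline I_k.\tag{22}$$

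Put

$$B_k=|E_k|\sin(\arg E_k+\phi+\beta_k),\qquad A_{kl}=|Z_{kl}|\overline I_l\sin(\arg Z_{kl}+\beta_k-\beta_l).$$

On the box $[0,\overline\beta]^{\mathcal G}$, we have $B_k\ge\sigma|E_k|$ and $A_{kl}\ge-\nu|Z_{kl}|\overline I_l$.

**Convergence.** Before projection, row $k$ of the Jacobian of the update has off-diagonal entries $\kappa_k\overline I_kA_{kl}$. Its diagonal entry is $1-\kappa_k\overline I_k(B_k+\sum_{l\ne k}A_{kl})$, which is nonnegative by the bound on $\kappa_k$. Its absolute row sum is therefore at most

$$1-\kappa_k\overline I_k(\sigma|E_k|-2\nu T_k),$$

which is less than 1 by C4. Projection is nonexpansive in the maximum norm, so the update is a contraction of the box.

**The limit is an equilibrium.** If $\beta_k=\overline\beta$, then (22) and C3 give $p_k\le\overline P_k$. At the fixed point, therefore, $p_k\le\overline P_k$ for all $k$, with equality whenever $\beta_k>0$.

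If $\beta_k=0$, then $I_k$ is admissible and maximizes $\operatorname{Re}(e^{j\phi}I)$ over the whole disk, so it solves (5). Suppose $\beta_k>0$. Then $f_k>0$. The sine bounds above and C4 show that both $Q_k/\overline I_k$ and $g_k$ are at least $\sigma|E_k|-\nu T_k>2R_k\overline I_k$. The identity $g_ku_k+f_ke^{j\phi}V_k=Q_k$ gives (6) with

$$\lambda_k=f_k/Q_k>0,\qquad \alpha_k=(g_k-2R_kf_k)/Q_k>0.$$

Both limits bind, so $I_k$ again solves (5).

**Voltage bound.** Every term of $V_k=E_k+\sum_lZ_{kl}I_l$ has phase in $[-\epsilon-\overline\beta,\epsilon]$, and the magnitudes of the terms sum to $U_k$. Projecting on the direction $e^{-j\overline\beta/2}$ gives (11). ∎
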